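\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\Rg}{\mathbb{R}}
\newcommand{\Pg}{\mathbb{P}}
\newcommand{\Qg}{\mathbb{Q}}
\newcommand{\Eg}{\mathbb{E}}
\newcommand{\YY}{{\cal Y}}
\newcommand{\HH}{{\cal H}}
\newcommand{\EE}{{\cal E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wX}{\widehat{X}}
\newcommand{\wv}{\widehat{v}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\bM}{\overline{M}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{{\rm({\it\theenumi}\/)}}

\begin{document}

\title{About the equivalence of LEG and risk-sensitive filtering for arbitrary signals, and the price of recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Linear Exponential Gaussian (LEG) and the recursive Risk-Sensitive (RS) filtering criteria are compared for a scalar signal of arbitrary law observed in independent white Gaussian noise. When the observation gain and the cross term of the quadratic cost do not vanish, an RS filter can be LEG optimal with finite risk for every horizon only if the signal is Gaussian and the cost is singular wherever the signal is random. For the squared error and a positive risk level, no recursive filter is within a constant factor of the optimum on all bounded signals. The supremum of the levels at which a recursive filter can compete with the optimum at level $\lambda$ is found exactly for $\lambda\ge 13/9$, within ten per cent for all $\lambda>0$, and up to $O(\lambda^4)$ as $\lambda\to0$. To this order it is reached by the ordinary conditional expectation. At levels up to $1/4$, the RS filter can have an exponentially growing cost while that of the conditional expectation stays bounded.
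\end{abstract}

\section{Introduction}

An exponential of an integral cost leads to two filtering problems. In the linear exponential Gaussian (LEG) problem its expectation is optimized over all filters on a given interval. In the risk-sensitive (RS) problem only the current estimate is optimized, the earlier ones being frozen. See Whittle \cite{whittle} and Speyer \textit{et al.} \cite{speyer} for linear models. For nonlinear models the RS formulation is the usual one, because a forward recursion solves it; see, \textit{e.g.}, \cite{DM}, \cite{CDE} and \cite{BJP}.

Kleptsyna, Le Breton and Viot asked whether the two problems are equivalent. They proved that this is so for Gaussian signals and a \textit{singular} quadratic cost (\cite{AMM}, and \cite{KLVd} in discrete time). In \cite{KLV} they gave a Gauss-Markov example with a \textit{nonsingular} cost, in which the LEG filter depends on the horizon and hence differs from the RS filter. Here the question is taken up for signals of arbitrary law. We show that the equivalence requires both of their hypotheses, and we measure what any forward recursion must lose without them. The name LEG is kept although the signal need not be Gaussian.

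The signal $X$ is a measurable real process with locally square integrable paths. The observation is
\begin{equation}\label{eq:obs}
dY_t=A_tX_t\,dt+dW_t,\quad Y_0=0,
\end{equation}
where $A$ is deterministic and $W$ is a standard Brownian motion independent of $X$. Let $(\YY_t)$ be the completed filtration of $Y$ and $\pi_t(X)=\Eg(X_t\mid\YY_t)$. The class $\HH$ of filters consists of the $(\YY_t)$-progressive processes with locally square integrable paths. Given deterministic symmetric $2\times2$ matrices $\Lambda_t\ge0$ and a risk level $\mu\ne0$, put
$$
\ell_t(x,g)=(x\ \,g)\Lambda_t\binom{x}{g},\qquad L_T(h)=\frac12\int_0^T\ell_t(X_t,h_t)\,dt,
$$
$$
J_{\mu,T}(h)=\Eg\, e^{\mu L_T(h)},\qquad R_{\mu,T}(h)=\frac1\mu\ln J_{\mu,T}(h),\qquad R^*_{\mu,T}=\inf_{h\in\HH}R_{\mu,T}(h).
$$
A filter solves the \textit{LEG problem} with horizon $T$ if its risk $R_{\mu,T}(h)$ equals $R^*_{\mu,T}$. It solves the \textit{RS problem} if, for almost every $t$,
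\begin{equation}\label{eq:RS}
h_t\in\argmin_{g\in\Rg}\ \mu\,\Eg\Big[\exp\Big\{\frac\mu2\ell_t(X_t,g)+\mu L_t(h)\Big\}\,\Big|\,\YY_t\Big]\quad\mbox{a.s.}
\end{equation}

Our first result is a converse to \cite{AMM}. Suppose that $A$ and $\Lambda$ are continuous and that $A\Lambda_{12}$ does not vanish. If a solution of \eqref{eq:RS} solves the LEG problem with finite risk for every horizon, then $X$ is Gaussian and $\Lambda_t$ is singular at almost every time at which $X_t$ is random. No Markov property, regularity or moment condition is assumed.

One may still hope that the RS filter, or another recursion, is nearly optimal. We examine this for $A=1$, the squared error, bounded signals and positive risk levels. A filter is called recursive if up to time $t$ it uses the law of the signal only up to time $t$. We prove that every recursive filter has, on some signals, a risk of order $T$ while the optimal risk is $O(\ln T)$. Competitiveness is restored if the recursive filter is evaluated at a lower level than the optimal one. The supremum $M(\lambda)$ of the levels at which it can compete with $R^*_{\lambda,T}$ is determined exactly for $\lambda\ge13/9$, and within ten per cent otherwise. For small $\lambda$ we find $M(\lambda)=\lambda-\lambda^2+O(\lambda^4)$, and the level $\lambda-\lambda^2$ is reached by the \textit{risk-neutral} filter:
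$$
R_{\lambda(1-\lambda),T}(\pi(X))\le R^*_{\lambda,T},\qquad 0<\lambda<1 .
$$
So, in this sense and to third order, no recursive filter improves on the conditional expectation. The RS filter itself has no such guarantee against any level $\lambda<1$.

Several ideas come from earlier work. Merhav \cite{merhav} studies exponential criteria through the entropy variational formula. Bartlett \textit{et al.} \cite{bartlett} classify the one-dimensional exponential families for which minimax prediction under logarithmic loss does not depend on the horizon. Hassibi and Kailath \cite{HK} bound the $H^\infty$ norm of least squares estimators in linear models. Our proofs use the quadratic regression argument of Laha and Lukacs \cite{LL}, the information identities of \cite{KZZ} and \cite{weissman}, the potential argument for exponential weights \cite{vovk}, and an adversary of the kind used in on-line load balancing \cite{ANR}.

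Section \ref{sec:opt} contains an optimality equation for the LEG problem and two lemmas. The characterization of the equivalence is proved in Section \ref{sec:equiv}, and recursive filters are studied in Section \ref{sec:rec}. Section \ref{sec:ex} gives an example in which the RS filter is exponentially worse than the risk-neutral one.

\section{An optimality equation for arbitrary signals}\label{sec:opt}

Fix $T_0>0$ and $\mu\neq0$. In this section and the next we assume:
\begin{enumerate}
\item[$(C)$] $A$ and $\Lambda$ are continuous on $[0,T_0]$, and $A_t\Lambda_{12}(t)\ne0$ for all $t$.
\end{enumerate}
Then $\Lambda_{22}>0$. Replacing $X$ by $AX$ and $h$ by $-A\Lambda_{22}h/\Lambda_{12}$, we may suppose that
\begin{equation}\label{eq:norm}
dY_t=X_t\,dt+dW_t,\qquad \ell_t(x,g)=q_t(x-g)^2+d_tx^2,
\end{equation}
where $q=\Lambda_{12}^2/(A^2\Lambda_{22})>0$ and $d=\det\Lambda/(A^2\Lambda_{22})\ge0$.

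Let $P_X$ be the law of $X$. Let $\Pg_0$ be the probability under which $X$ has law $P_X$ and $Y$ is an independent Brownian motion. With the notation
$$
\EE_t(b)=\exp\Big\{\int_0^tb_s\,dY_s-\frac12\int_0^tb_s^2\,ds\Big\},
$$
we have $d\Pg=\EE_{T_0}(X)\,d\Pg_0$. A filter is regarded as a nonanticipative functional of the observed path. It can be evaluated on any process whose law is absolutely continuous with respect to Wiener measure.

Fix $h\in\HH$ with $J_{\mu,T_0}(h)<\infty$, and write $Z_t=e^{\mu L_t(h)}$, $J_t=\Eg Z_t$ and $\ell_t=\ell_t(X_t,h_t)$. For a functional $F$ of the signal and observation up to time $t$, put
$$
\sigma_t(F)=\Eg_0[\EE_t(X)Z_tF\mid\YY_t],\quad \zeta_t=\sigma_t(1),\quad\rho_t=\sigma_t/\zeta_t,\quad m_t=\rho_t(X_t).
$$
Thus $\rho_t$ is the conditional law of the signal weighted by its past cost. It is the random probability on $L^2[0,t]$ given by
\begin{equation}\label{eq:rho}
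\rho_t(dx)\propto\exp\Big\{\int_0^tx_s\,d\tY_s-\frac12\int_0^t\beta_sx_s^2\,ds\Big\}P_X(dx),
\end{equation}
where $d\tY=dY-\mu qh\,dt$ and $\beta=1-\mu(q+d)$. In particular $\rho_t$ is equivalent to $P_X$. By Lebesgue's differentiation theorem, for almost every $t$ we have $X_t=\lim n\int_{t-1/n}^tX_s\,ds$ a.s. For such $t$ we regard $x_t$ as a measurable linear function of $x\in L^2[0,t]$.

\begin{prop}\label{prop:opt}
If $h$ solves the LEG problem with horizon $T\le T_0$, then $\zeta_T=J_T\,\EE_T(h)$ a.s.
\end{prop}

\paragraph{Proof}
Put $\nu_t=Y_t-\int_0^th_r\,dr$, and let $T_n$ be the first time at which $|Y_r|+\int_0^r|h|$ reaches $n$. Fix $s<t\le T$ and a bounded $\YY_s$-measurable $\xi$, and put $u_r=\xi\mathbf 1_{\{s<r\le t\wedge T_n\}}$. For real $\eps$ the equation
$$
Y^\eps=Y-\eps\int_0^\cdot u_r(Y^\eps)\,dr
$$
has a unique adapted solution: it equals $Y$ up to time $s$, and then receives the drift $-\eps\xi$ until its own time $t\wedge T_n$. By Girsanov's theorem, the law of $(X,Y^\eps)$ has density $\exp\{-\eps\int u\,dW-\frac{\eps^2}2\int u^2\}$ with respect to that of $(X,Y)$.

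Consider the filter $g=h(Y^\eps)+\eps u(Y^\eps)/(\mu q)$. Expanding the square in \eqref{eq:norm} and using $d\nu=(X-h)\,dr+dW$, we get
$$
J_{\mu,T}(g)=\Eg\Big[Z_T\exp\Big\{-\eps\int_0^Tu\,d\nu+\frac{\eps^2}2\int_0^T\Big(\frac1{\mu q}-1\Big)u^2\,dr\Big\}\Big].
$$
Both integrals are bounded, and $\eps=0$ is an extremum. Hence
$$
\Eg[Z_T\,\xi\,(\nu_{t\wedge T_n}-\nu_{s\wedge T_n})]=0 .
$$
So $\nu$ is a $(\YY_t)$-local martingale under $\Qg=Z_T\Pg/J_T$. On $\YY_T$ this probability has the positive density $\zeta_T/J_T$ with respect to $\Pg_0$. By martingale representation this density is $\EE_T(b)$ for some $b\in\HH$. Then $Y-\int b$ is also a $\Qg$-local martingale, so that $b=h$. \hfill$\square$

\medskip
We shall need the Zakai equation without the customary moment assumptions.

\begin{lem}\label{lem:zakai}
Let $\varphi$ be bounded and deterministic, $\eta_t=\int_0^t\varphi_sX_s\,ds$, and $f_t=e^{i\theta\eta_t}$ with $\theta$ real. Then
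\begin{equation}\label{eq:zakai}
d\sigma_t(f_t)=\sigma_t(f_tX_t)\,dY_t+\sigma_t\big(f_t(\tfrac\mu2\ell_t+i\theta\varphi_tX_t)\big)\,dt .
\end{equation}
\end{lem}

\paragraph{Proof}
Since $Z$ is monotone, $\Eg\sup Z<\infty$ and $\Eg\int Z\ell\,dt=2|J_{T_0}-1|/|\mu|<\infty$. Also $X^2\le2\ell/q+2h^2$. So, after stopping when $\int h^2$ reaches $n$, the process $U=Zf$ has $\Pg$-integrable variation. It follows that $\sigma_t(f_t)$, less the integral of the $dt$ term in \eqref{eq:zakai}, is a $\Pg_0$-local martingale $N=1+\int b\,dY$.

Let $V=\int u\,dY$, with $u$ and $V$ bounded and $u$ vanishing after a localizing time. Integration by parts gives
$$
\Eg_0\int bu\,dt=\Eg_0N_{T_0}V_{T_0}=\Eg\int U\,dV=\Eg\int UXu\,dt=\Eg_0\int\sigma_t(f_tX_t)u_t\,dt .
$$
Here $\int Uu\,dW$ has mean zero by Davis' inequality. Thus $b_t=\sigma_t(f_tX_t)$. \hfill$\square$

\medskip
The next lemma turns an identity which holds for many observations into a property of a single conditional law.

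\begin{lem}\label{lem:cont}
Fix $t$ and $l\in\{1,2\}$, and let $G$ be a Borel function on $(L^2[0,t])^l$. Almost surely on the event that $G$ is $\rho_t^{\otimes l}$-integrable with integral zero, the conditional expectation of $G$ given $\Sigma=x^1+\dots+x^l$ under $\rho_t^{\otimes l}$ vanishes. Moreover, for each $\varphi\in L^2[0,t]$, almost surely $\rho_t(e^{\theta\langle\varphi,x\rangle})<\infty$ for all $\theta$ near $0$.
\end{lem}

\paragraph{Proof}
Let $(e_j)$ be an orthonormal basis of $L^2[0,t]$. For $y\in\Rg^{\mathbb N}$ define $\rho^y$ by \eqref{eq:rho} with $\sum_jy_j\langle e_j,x\rangle$ in place of $\int x\,d\tY$, whenever the series converges $P_X$-a.s. and the total mass is finite. Then $\rho_t=\rho^y$ at $y_j=\int e_j\,d\tY$. The law of $\tY$ is absolutely continuous with respect to Wiener measure \cite[Theorem 7.4]{LS}. So it is enough to argue for almost every $y$ under the standard Gaussian product measure.

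Let $B$ be the set of $y$ for which $\rho^y$ is defined and $G$ has integral zero under $(\rho^y)^{\otimes l}$. Put $B_n(y)=\{\theta\in\Rg^n:y+(\theta,0,0,\dots)\in B\}$. By the theorems of Fubini and Lebesgue, for almost every $y\in B$ and every $n$ the origin is a density point of $B_n(y)$. On $B_n(y)$ the Laplace transform
$$
\theta\mapsto(\rho^y)^{\otimes l}\Big(G\exp\sum_{j\le n}\theta_j\langle e_j,\Sigma\rangle\Big)
$$
converges absolutely and vanishes. Its domain of absolute convergence is convex, and therefore contains a ball about the origin. On this ball the transform is analytic and vanishes on a set of positive measure, so it vanishes identically. Hence $G$ has conditional expectation zero given $(\langle e_j,\Sigma\rangle)_{j\le n}$. Letting $n\to\infty$ proves the first assertion. For the second, take $e_1$ proportional to $\varphi$ and apply the same convexity argument to the set on which $\rho^y$ is defined. \hfill$\square$

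\section{Equivalence of the LEG and RS filtering problems}\label{sec:equiv}

\begin{thm}\label{thm:equiv}
Assume $(C)$ and let $\mu\ne0$. Suppose that one filter $h$ solves the LEG problem, with finite risk, for every horizon $T\le T_0$.
\begin{enumerate}
\item If $h$ also solves the RS problem on $[0,T_0]$, then $X$ is a Gaussian element of $L^2[0,T_0]$, and for almost every $t$ either $\det\Lambda_t=0$ or $X_t$ is a.s. constant.
\item If $\det\Lambda\equiv0$, then $X$ is Gaussian, whether or not $h$ solves the RS problem.
\end{enumerate}
\end{thm}

\paragraph{Proof}
We use the normalization \eqref{eq:norm}.

\textit{Step 1. A regression identity.} By Proposition \ref{prop:opt} and continuity, $\zeta_t=J_t\EE_t(h)$ for all $t$. Lemma \ref{lem:zakai} with $\theta=0$ gives $d\zeta=\zeta\,(m\,dY+\frac\mu2\rho_t(\ell_t)\,dt)$. Comparing the two expressions, we find that $h=m$ and that $\rho_t(\ell_t)$ equals the deterministic function $c=2\dot J/(\mu J)$. That is, for almost every $t$, a.s.,
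\begin{equation}\label{eq:det}
(q+d)\,\rho_t(X_t^2)-q\,m_t^2=c .
\end{equation}
Fix such a $t$. Let $x,x'$ be independent with law $\rho_t$, and put $\Sigma=x+x'$ and $\Delta=x-x'$. Equality \eqref{eq:det} says that
$$
G=\tfrac12(q+d)(x_t^2+x_t'^2)-qx_tx'_t-c=\tfrac14\big[(2q+d)\Delta_t^2+d\,\Sigma_t^2\big]-c
$$
has mean zero. By Lemma \ref{lem:cont}, a.s.,
\begin{equation}\label{eq:reg}
(2q+d)\,\rho_t^{\otimes2}(\Delta_t^2\mid\Sigma)+d\,\Sigma_t^2=4c .
\end{equation}

\textit{Step 2. The nonsingular case is excluded.} Suppose that \eqref{eq:RS} holds at $t$, that $d_t>0$, and that $X_t$ is not constant. By \eqref{eq:reg}, $c>0$ and $\Sigma_t$ is bounded. So $x_t$ is bounded and $\Phi(z)=\rho_t(e^{zx_t})$ is entire. Since $Ge^{z\Sigma_t}$ has mean zero,
$$
(q+d)\Phi\Phi''-q\Phi'^2=c\,\Phi^2 .
$$
Put $n=(q+d)/d$ and $b^2=c/(dn^2)$. On the real line the positive function $\Psi=\Phi^{1/n}$ satisfies $\Psi''=b^2\Psi$ and $\Psi(0)=1$. As $x_t$ is not constant, $\Psi(z)=pe^{bz}+(1-p)e^{-bz}$ with $0<p<1$. This function has simple complex zeros, and $\Phi'/\Phi=n\Psi'/\Psi$ with $\Phi$ entire. Hence $n$ is an integer. So under $\rho_t$ the variable $x_t$ is binomial on the deterministic points $z_j=b(2j-n)$, $0\le j\le n$, with parameter $p=\frac12(1+m_t/(nb))$.

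The stationarity condition in \eqref{eq:RS} at $g=h_t=m_t$ now reads
$$
\sum_{j=0}^n\binom nj p^j(1-p)^{n-j}(z_j-m_t)\,e^{\mu(q+d)z_j^2/2}\,e^{-\mu qz_jm_t}=0 .
$$
As a function of $m_t$, the left side is a sum of exponentials with distinct exponents and nonzero polynomial coefficients. It is therefore a nonzero entire function, and has finitely many zeros in $[-nb,nb]$. So $m_t$ equals some constant $m^0$ with positive probability. Lemma \ref{lem:cont}, with $l=1$ and $G=x_t-m^0$, gives $x_t=m^0$ almost everywhere for a measure equivalent to $P_X$. This is a contradiction.

Thus in both cases of the theorem, for almost every $t$, either $d_t=0$ or $X_t$ is constant. By \eqref{eq:reg} there is then a deterministic $V_t$ such that, a.s.,
\begin{equation}\label{eq:reg2}
\rho_t^{\otimes2}(\Delta_t^2\mid\Sigma)=2V_t .
\end{equation}

\textit{Step 3. The law $\rho_{T_0}$ is Gaussian.} Let $\varphi$, $\eta$ and $f$ be as in Lemma \ref{lem:zakai}. By Lemma \ref{lem:cont}, for small real $\theta$ we can define a probability $\rho^\theta\propto e^{\theta\eta_t}\rho_t$. The density of $(\rho^\theta)^{\otimes2}$ with respect to $\rho_t^{\otimes2}$ is a function of $\Sigma$, so \eqref{eq:reg2} also holds for $\rho^\theta$. Multiplying it by $e^{is\Sigma_t}$ and integrating, we see that the characteristic function $\psi$ of $x_t$ under $\rho^\theta$ satisfies $\psi\psi''-\psi'^2=-V_t\psi^2$. So $x_t$ is Gaussian under $\rho^\theta$, with variance $V_t$ and some mean $a(\theta)$. Consequently
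$$
\ln\rho_t(e^{zx_t+\theta\eta_t})=\ln\rho_t(e^{\theta\eta_t})+z\,a(\theta)+V_tz^2/2 .
$$
The left side is convex in $\theta$ for every real $z$. Letting $z\to\pm\infty$ shows that $a$ is affine: $a(\theta)=m_t+C_t\theta$, where $C_t$ is the covariance of $x_t$ and $\eta_t$ under $\rho_t$. Hence
$$
\rho_t\big((x_t-m_t)e^{\theta\eta_t}\big)=C_t\theta\,\rho_t(e^{\theta\eta_t}),\quad
\rho_t\big((x_t-m_t)^2e^{\theta\eta_t}\big)=(V_t+C_t^2\theta^2)\,\rho_t(e^{\theta\eta_t}).
$$
All terms are analytic in a vertical strip, so these equalities hold for imaginary $\theta$ too.

Put $\chi_t(\theta)=\rho_t(e^{i\theta\eta_t})$. Lemma \ref{lem:zakai} and It\^o's formula give
\begin{align}
d\chi&=\big(\rho_t(fX)-\chi m\big)(dY-m\,dt)+\Big[\frac\mu2\big(\rho_t(f\ell)-\chi\rho_t(\ell)\big)+i\theta\varphi\rho_t(fX)\Big]dt\nonumber\\
&=\chi\Big[i\theta C\,(dY-m\,dt)+\Big(i\theta\varphi m-\theta^2\varphi C-\frac{\mu q}2\theta^2C^2\Big)dt\Big].\label{eq:chi}
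\end{align}
In particular $\int C^2|\chi(\theta)|^2dt<\infty$ a.s. for $\theta\ne0$. Moreover
$$
|1-\chi_t(\theta)|\le\zeta_t^{-1}\,\Eg_0\big[\EE_{T_0}(X)\sup Z\cdot\min(2,|\theta|\sup|\eta|)\mid\YY_t\big].
$$
By Doob's inequality $\inf_t|\chi_t(\theta)|\to1$ in probability as $\theta\to0$, and so $\int C^2dt<\infty$ a.s. We may therefore solve the linear equation \eqref{eq:chi}. It gives $\chi_{T_0}(\theta)=\exp(i\theta\alpha_1-\theta^2\alpha_2)$, with real random variables $\alpha_1,\alpha_2$ which do not depend on $\theta$. Taking $\theta$ rational and $\varphi$ in a countable dense set, we conclude that $\rho_{T_0}$ is a.s. a Gaussian measure on $L^2[0,T_0]$.

\textit{Step 4. Return to $P_X$.} Fix an observation for which $\rho_{T_0}$ is Gaussian and the series defining $\int x\,d\tY$ converges $P_X$-a.s. Let $K$ be the covariance operator of $\rho_{T_0}$. Diagonalizing the trace class operator $K^{1/2}\beta K^{1/2}$, write $x=x^0+\sum\xi_jv_j$, where the $\xi_j$ are independent standard Gaussian variables under $\rho_{T_0}$ and $\int\beta v_iv_j=0$ for $i\ne j$. The functional $\int x\,d\tY$ is an a.s. limit of affine functions of the $\xi_j$, hence is affine in them. By \eqref{eq:rho}, $dP_X/d\rho_{T_0}$ is proportional to $\exp\sum(a_j\xi_j+b_j\xi_j^2)$ for some constants $a_j,b_j$. This density is a product, so the $\xi_j$ are independent and Gaussian under $P_X$. Thus $P_X$ is Gaussian. \hfill$\square$

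\begin{rem}
\begin{enumerate}
\item In the other direction, it is proved in \cite{AMM} that the two solutions coincide for a continuous Gaussian signal and a singular cost. There the filters are continuous, and a Riccati-Volterra equation is assumed to be solvable.
\item With $Z\equiv1$, the same proof gives a converse to the Kalman-Bucy theory. If $A=1$, $\Eg\int_0^{T_0}X^2dt<\infty$, and the conditional variance of $X_t$ given $\YY_t$ is deterministic for almost every $t$, then $X$ is Gaussian.
\item Step 2 does need the RS equation. Take $A=1$, the matrix $\Lambda=\left(\begin{smallmatrix}2&-1\\-1&1\end{smallmatrix}\right)$ of the example in \cite{KLV}, and $\mu=1/2$. Let $X$ be constant in time, equal to the sum of two independent symmetric signs. Put $h=2\tanh\tY$, where $d\tY=dY-\tanh\tY\,dt$. Then $\beta=0$, $m=h$ and $\rho_t(\ell_t)=4$, so that $\zeta_t=e^t\EE_t(h)$. Under $Z_T\Pg/J_T$ the process $h$ is then a martingale, whence $\Eg[Z_T(X-h_t)\mid\YY_t]=0$ for $t\le T$. By convexity, $h$ solves the LEG problem for every $T$.
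\end{enumerate}
\end{rem}

\section{The price of recursion}\label{sec:rec}

From now on $A=1$, $\ell_t(x,g)=(x-g)^2$, and all risk levels are positive. A \textit{recursive rule} assigns a filter $h$ to each bounded signal on $[0,\infty)$, in such a way that the restriction of the functional $h$ to $[0,t]$ depends only on the law of the restriction of $X$ to $[0,t]$. No limit is put on memory or computation. The conditional expectation and the RS filter are recursive. A filter which uses a backward equation, as the LEG filter of \cite{KLV} does, in general is not.

Let $M(\lambda)$ be the supremum of the levels $\mu$ for which there are a recursive rule and a constant $C$ such that
$$
R_{\mu,T}(h)\le C\,R^*_{\lambda,T}\quad\mbox{for all bounded signals and all }T .
$$
With $\tau=(3-\sqrt5)/2$, define
$$
\bM(\lambda)=\begin{cases}
\lambda+\frac12-\sqrt{\lambda^2+\frac14}\,,&0<\lambda\le1,\\[1mm]
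\tau\lambda,&1\le\lambda\le1+\tau,\\[1mm]
\lambda-1+(1-\sqrt{\lambda-1}\,)^2,&1+\tau\le\lambda\le2,\\[1mm]
\lambda-1,&\lambda\ge2 .
\end{cases}
$$
Observe that $\bM(\lambda)<\lambda$, so the first assertion below applies to $\mu=\lambda$.

\begin{thm}\label{thm:price}
\begin{enumerate}
\item Let $\mu>\bM(\lambda)$. There are $c_1,c_2>0$ such that, for every recursive rule, there are arbitrarily large $T$ and, for each of them, a signal with values in $\{-1,0,1\}$ for which
$$
R_{\mu,T}(h)\ge c_1T,\qquad R^*_{\lambda,T}\le c_2\ln T .
$$
\item $M(\lambda)=\bM(\lambda)$ for $\lambda\ge13/9$, and $\frac9{10}\bM(\lambda)\le M(\lambda)\le\bM(\lambda)$ for all $\lambda>0$.
\item For $0<\lambda<1$ and every bounded signal, $R_{\lambda(1-\lambda),T}(\pi(X))\le R^*_{\lambda,T}$. In particular $M(\lambda)=\lambda-\lambda^2+O(\lambda^4)$ as $\lambda\to0$.
\end{enumerate}
\end{thm}

Let $D$ denote relative entropy. We use two standard facts. First, for $F\ge0$ and $D(\Qg\|\Pg)<\infty$,
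\begin{equation}\label{eq:DV}
\ln\Eg e^F\ge\Eg_\Qg F-D(\Qg\|\Pg),
\end{equation}
with equality if $F$ is bounded and $\Qg\propto e^F\Pg$. Second, if $B$ is a Brownian motion in some filtration and $b$ is adapted, then the law of $B+\int b$ has entropy at most $\frac12\Eg\int b^2$ with respect to Wiener measure (F\"ollmer's inequality, see \cite{lehec}).

\subsection{Filters with a damped gain}

Let $X$ be bounded and $0<a\le1$. Define a density $p_t$ with respect to $P_X$ and a filter $m^a$ by
\begin{equation}\label{eq:damped}
dp_t(x)=a\,p_t(x)(x_t-m^a_t)(dY_t-m^a_t\,dt),\quad p_0=1,\quad m^a_t=\frac{P_X(x_tp_t)}{P_X(p_t)} .
\end{equation}
This is an equation in $L^2(P_X)$ whose coefficients are locally Lipschitz where $P_X(p)>0$. Its local solution satisfies $P_X(p_t)=1$ and
\begin{equation}\label{eq:logp}
\ln p_t(x)=a\int_0^t(x_s-m^a_s)(dY_s-m^a_s\,ds)-\frac{a^2}2\int_0^t(x_s-m^a_s)^2ds .
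\end{equation}
So $|m^a|\le\sup|X|$, and the solution is global. Since $p_t(x)$ depends only on the restriction of $x$ to $[0,t]$, the rule $m^a$ is recursive. For $a=1$ it is $\pi(X)$. For a Markov signal it is obtained by multiplying the innovation term of the Kushner-Stratonovich equation by $a$.

\begin{lem}\label{lem:atom}
Let $0<\kappa<1$ and $a=1-\kappa$. Let $m^a$ be built from a law which gives mass at least $w>0$ to a path $x$. If $dY=x\,dt+dW$, then
$$
\Eg\exp\Big\{\frac\kappa2\int_0^T(x_t-m_t^a)^2dt\Big\}\le w^{-\kappa/(1-\kappa)} .
$$
\end{lem}

\paragraph{Proof}
Put $u=x-m^a$ and $k=\kappa/(1-\kappa)$. By \eqref{eq:logp},
$$
p_T(x)^{-k}\exp\Big\{\frac\kappa2\int u^2dt\Big\}=\exp\Big\{-\kappa\int u\,dW-\frac{\kappa^2}2\int u^2dt\Big\}.
$$
The right side has mean one, and $p_T(x)\le1/w$. \hfill$\square$

\begin{prop}\label{prop:upper}
Let $0\le k<1$ and $0<a\le1$, and put
$$
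\kappa=2ka-k(1+k)a^2,\qquad r=\frac{1-ka}{1-k},\qquad\lambda_0=kr^2 .
$$
The following hold for every bounded signal, every $T$ and every $g\in\HH$.
\begin{enumerate}
\item $\ln J_{\kappa,T}(m^a)\le(1-k)\ln J_{\lambda_0,T}(g)$.
\item Suppose that $\lambda_0\le1<\lambda$ and $0<\gamma<\lambda-1$. Put $\bar x_t=\Eg X_t$, $\mu=\kappa+(1-k)\gamma$ and $h=(\kappa m^a+(1-k)\gamma\bar x)/\mu$. Then
$$
\ln J_{\mu,T}(h)\le\frac{(1-k)\lambda}{\lambda-1-\gamma}\,\ln J_{\lambda,T}(g).
$$
\end{enumerate}
\end{prop}

\paragraph{Proof}
The idea is to turn any perturbation of the model which is unfavourable to $m^a$ into one which is unfavourable to $g$.

\textit{Step 1. The cost of $m^a$ under a perturbation.} Let $\Qg$ have a density with respect to $\Pg$ which is bounded above and away from zero. By martingale representation and Girsanov's theorem, $dW=v\,dt+dB$, where $B$ is a $\Qg$-Brownian motion in the filtration $\sigma(X)\vee\YY_t$. Let $\|\cdot\|$ be the norm of $L^2(\Qg\otimes dt)$ on $[0,T]$, and let a hat denote conditional expectation given $\YY_t$ under $\Qg$. Put
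$$
e=X-\wX,\quad u=e+v-\wv,\quad\delta=\wX-m^a,\quad D_X=D(Q_X\|P_X),
$$
where $Q_X$ is the law of $X$ under $\Qg$. Both $e$ and $u$ are orthogonal to all $(\YY_t)$-adapted processes, and
\begin{equation}\label{eq:entropy}
D(\Qg\|\Pg)=D_X+\tfrac12\|v\|^2=D_X+\tfrac12\|\wv\|^2+\tfrac12\|u-e\|^2 .
\end{equation}
Under $\Qg$, the conditional law of $Y$ given $X$ has density $\EE_T(X+v)$ with respect to Wiener measure, and the law of $Y$ has density $\EE_T(\wX+\wv)$. So the mutual information of $X$ and $Y$ is $\frac12\|X+v\|^2-\frac12\|\wX+\wv\|^2=\frac12\|u\|^2$, as in \cite{KZZ}.

The conditional law of $X$ given $Y$ under $\Qg$ has nonnegative entropy with respect to $p_TP_X$. Therefore $\Eg_\Qg\ln p_T(X)\le D_X+\frac12\|u\|^2$. On the other hand, by \eqref{eq:logp},
$$
\Eg_\Qg\ln p_T(X)=(a-\tfrac{a^2}2)(\|e\|^2+\|\delta\|^2)+a\langle e,u-e\rangle+a\langle\delta,\wv\rangle .
$$
Hence $(a-\frac{a^2}2)\|\delta\|^2+a\langle\delta,\wv\rangle\le D_X+\frac12\|u-ae\|^2$. Multiplying by $k$ and using $\|ka\delta+\wv\|^2\ge0$, we obtain
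\begin{equation}\label{eq:delta}
\tfrac\kappa2\|\delta\|^2-\tfrac12\|\wv\|^2\le kD_X+\tfrac k2\|u-ae\|^2 .
\end{equation}
Since $\kappa+ka^2-1=-(1-ka)^2$, we have the identity
$$
\kappa\|e\|^2+k\|u-ae\|^2-\|u-e\|^2=(1-k)\big(\lambda_0\|e\|^2-\|u-re\|^2\big).
$$
Put $D_1=D_X+\frac12\|u/r-e\|^2$. As $r\ge1$, this identity together with \eqref{eq:entropy} and \eqref{eq:delta} gives
\begin{equation}\label{eq:online}
\tfrac\kappa2\|X-m^a\|^2-D(\Qg\|\Pg)\le(1-k)\Big(\tfrac{\lambda_0}2\|e\|^2-D_1\Big).
\end{equation}

\textit{Step 2. A perturbation for $g$.} The innovation $I=Y-\int(\wX+\wv)=B+\int u$ is a $\Qg$-Brownian motion in $(\YY_t)$. Let $B'$ be a further independent Brownian motion. For $b=\wX$ or $b=\bar x$, put
$$
Y^b=\int_0^\cdot b\,dt+r^{-1}I+\sqrt{1-r^{-2}}\,B',\qquad g^b=g(Y^b).
$$
In the filtration generated by $\sigma(X)$, $Y$ and $B'$, the process $Y^b-\int X$ is a Brownian motion plus the drift $(b-\wX)+(u/r-e)$. The two terms of this drift are orthogonal. By F\"ollmer's inequality, applied conditionally on $X$, the law of $(X,Y^b)$ has entropy at most $D_1+\frac12\|b-\wX\|^2$ with respect to the original law of $(X,Y)$. Also $g^b$ is adapted to $(Y,B')$, hence orthogonal to $e$. So \eqref{eq:DV} gives, for every $\lambda\ge0$,
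\begin{equation}\label{eq:offline}
\ln J_{\lambda,T}(g)\ge\tfrac\lambda2\big(\|e\|^2+\|\wX-g^b\|^2\big)-D_1-\tfrac12\|b-\wX\|^2 .
\end{equation}
Take $b=\wX$, $\lambda=\lambda_0$ and $\Qg\propto e^{\kappa L_T(m^a)}\Pg$. Then \eqref{eq:online} and \eqref{eq:offline} prove (\textit{i}).

\textit{Step 3. Levels above one.} Take $b=\bar x$, and suppose that $J_{\lambda,T}(g)<\infty$. The process $Y^b-\int\bar x$ is a Brownian motion, so $\Gamma=\|g^b-\bar x\|^2$ does not depend on $\Qg$. Apply \eqref{eq:DV} to the model in which $X$ has law $P_X$ and $Y-\int\bar x$ is a Brownian motion independent of $X$. With $V=\Eg\int_0^T(X-\bar x)^2dt$, this model has entropy $V/2$. Hence
$$
\ln J_{\lambda,T}(g)\ge\tfrac\lambda2(V+\Gamma)-\tfrac12V\ge\tfrac\lambda2\Gamma .
$$
Put $\eps=(\lambda-1-\gamma)/\lambda$, and insert $\|\wX-g^b\|^2\ge(1-\eps)\|\wX-\bar x\|^2-(\eps^{-1}-1)\Gamma$ into \eqref{eq:offline}. We get
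\begin{align*}
\eps^{-1}\ln J_{\lambda,T}(g)&\ge\tfrac\lambda2\|e\|^2+\tfrac\gamma2\|\wX-\bar x\|^2-D_1\\
&\ge\tfrac{\lambda_0}2\|e\|^2+\tfrac\gamma2\|X-\bar x\|^2-D_1 ,
\end{align*}
because $\lambda-\gamma\ge1\ge\lambda_0$. By convexity,
$$
\mu(X-h)^2\le\kappa(X-m^a)^2+(1-k)\gamma(X-\bar x)^2 .
$$
Taking $\Qg\propto e^{\mu L_T(h)}\Pg$ and using \eqref{eq:online}, we obtain (\textit{ii}). \hfill$\square$

\begin{rem}
For $a=1$ the argument covers a general matrix $\Lambda$ and unbounded signals. Assume \eqref{eq:norm}, $\Eg\int_0^TX^2dt<\infty$ and $0<k=\lambda\max q<1$, and put $\mu=\lambda(1-k)$. Then
$$
R_{\mu,T}(\pi(X))\le R^*_{\lambda,T}.
$$
Indeed \eqref{eq:entropy} and \eqref{eq:delta} give $\mu\Eg_\Qg L_T(\pi(X))-D(\Qg\|\Pg)\le\mu\Eg_\Qg L_T(\wX)-(1-k)D_1$. Step 2 gives $\ln J_{\lambda,T}(g)\ge\lambda\Eg_\Qg L_T(\wX)-D_1$. It remains to take $\Qg\propto e^{\mu\min(L_T(\pi(X)),n)}\Pg$ and let $n\to\infty$.
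\end{rem}

\subsection{Signals which defeat a given recursive rule}

We call \textit{pulses} on an interval any mutually orthogonal functions with values $\pm1$, for instance Rademacher functions.

\begin{lem}\label{lem:pulses}
Let $x^1,\dots,x^N$ be pulses on an interval of length $2S$. Let $\Eg_i$ denote expectation when $dY=x^i\,dt+dW$ on this interval. Let $h$ depend on these observations and on an independent variable whose law does not depend on $i$. For $0<\theta\le1$,
$$
\frac1N\sum_{i=1}^N\ln\Eg_i\exp\Big\{\frac\mu2\int(x^i-h)^2dt\Big\}\ge\mu(1-\eta)S-(1-\theta)^2S ,
$$
where $\eta$ depends only on $N$ and $b=\theta\sqrt{2S}$. Moreover $\eta\to0$ as $N\to\infty$, if $b$ is fixed or if $b=z'\sqrt{2\ln N}$ with $0<z'<1$.
\end{lem}

\paragraph{Proof}
Apply \eqref{eq:DV} with the law under which $dY=\theta x^i\,dt+dW$, whose entropy is $(1-\theta)^2S$. Average over $i$. If $(w_i)$ is the posterior law of a uniformly distributed index in this model, the least mean integrated squared error is $2S(1-\eta)$, where $\eta=\Eg\sum w_i^2$. Now $\eta$ is also the mean posterior probability of the true index. So, with independent standard Gaussian variables $\xi_i$,
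$$
\eta=\Eg\,\frac{e^{b^2+b\xi_1}}{e^{b^2+b\xi_1}+\sum_{i=2}^Ne^{b\xi_i}} .
$$
For fixed $b$ the ratio tends to zero by the law of large numbers. In the other case it is at most $\exp\{b(b+\xi_1-\max_{i\ge2}\xi_i)\}$, and $\max\xi_i/\sqrt{2\ln N}\to1$ in probability. \hfill$\square$

\paragraph{Proof of Theorem \ref{thm:price} (\textit{i})}
We first check that there are $z,c>0$ such that
\begin{equation}\label{eq:zc}
(\lambda-1)_+z^2+\lambda c<1<\mu z^2-(z-1)_+^2+\mu c .
\end{equation}
If $\lambda\le1$, take $c$ slightly smaller than $1/\lambda$. For $\mu\ge1$ take $z=1$. For $\mu<1$ take $z=1/(1-\mu)$; at $c=1/\lambda$ the second inequality becomes $\mu/(1-\mu)+\mu/\lambda>1$, which is $\mu>\bM(\lambda)$. If $\lambda>1$, take $z$ slightly smaller than $z_0=\min\{(1+\sqrt5)/2,(\lambda-1)^{-1/2}\}$, and $c$ slightly smaller than $(1-(\lambda-1)z^2)/\lambda$. In the limit the second inequality becomes
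$$
\mu>\lambda\,\frac{1+(z_0-1)_+^2}{1+z_0^2}=\bM(\lambda).
$$
By \eqref{eq:zc} we can choose $\kappa\in(0,1)$ with $\kappa\le\lambda$, then $\theta\in(0,1]$ with $\theta z<1$, and $\eta_0,\delta>0$, such that
\begin{equation}\label{eq:zc2}
(\lambda-\kappa)z^2+\lambda c\le1,\qquad\mu(1-\eta_0)(z^2+c)-(1-\theta)^2z^2\ge1+\delta .
\end{equation}
Fix $N$ so large that $\eta\le\eta_0$ in Lemma \ref{lem:pulses} for this $\theta$ and $S=z^2s$, where $s=\ln N$.

The signal has $n$ phases of length $2z^2s$ and a last phase of length $2cns$, so $T=2ns(z^2+c)$. We construct its law and a distinguished path $x^*$ by induction. Suppose this is done for the first $j-1$ phases, with $j\le n$. If $X$ has followed $x^*$ so far, then in phase $j$ it is one of $N$ pulses, chosen uniformly. Otherwise it is zero from then on. This fixes the law of $X$ up to the end of phase $j$. \textit{Since the rule is recursive}, it also fixes $h$ up to that time.

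Let $F_j$ be the conditional expectation of the exponential cost at the end of phase $j$, given that $X$ has followed $x^*$, with $F_0=1$. We may suppose these quantities finite, for otherwise the risk of $h$ is infinite. Given that $X$ has followed $x^*$ for $j-1$ phases, weight the law of the earlier observations by their exponential cost and normalize it by $F_{j-1}$. These observations remain independent of the later noise. By Lemma \ref{lem:pulses}, we can continue $x^*$ with a pulse for which
$$
\ln F_j\ge\ln F_{j-1}+\big(\mu(1-\eta_0)-(1-\theta)^2\big)z^2s .
$$
In the last phase, $X$ is zero unless it has followed $x^*$ in all $n$ phases, an event of probability $e^{-ns}$. On this event it is uniform among $N'$ pulses, with $N'$ so large that $\eta\le\eta_0$ for $\theta=1$ and $S=cns$. Lemma \ref{lem:pulses}, Jensen's inequality and \eqref{eq:zc2} now give
$$
\ln J_{\mu,T}(h)\ge-ns+\ln F_n+\mu(1-\eta_0)cns\ge\delta ns .
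$$

It remains to exhibit a good filter. During the first $n$ phases the signal has at most $nN$ possible paths. Let $m$ be the filter \eqref{eq:damped} with $a=1-\kappa$, built from the \textit{uniform} law on these paths. Put $g=(\kappa/\lambda)m$ in these phases and $g=0$ in the last one. In the first $n$ phases $\lambda(X-g)^2\le\kappa(X-m)^2+(\lambda-\kappa)X^2$. The probability that $X$ contains exactly $j\le n$ pulses is at most $N^{1-j}$. So Lemma \ref{lem:atom} and \eqref{eq:zc2} give
\begin{align*}
J_{\lambda,T}(g)&\le(nN)^{\kappa/(1-\kappa)}\Big[\sum_{j=1}^nN^{1-j+(\lambda-\kappa)z^2j}+N^{-n+((\lambda-\kappa)z^2+\lambda c)n}\Big]\\
&\le(nN)^{\kappa/(1-\kappa)}(nN+1).
\end{align*}
As $N$ is fixed and $T$ is proportional to $n$, the assertion follows. \hfill$\square$

\paragraph{Proof of Theorem \ref{thm:price} (\textit{ii}) and (\textit{iii})}
Part (\textit{i}) gives $M\le\bM$. For $a=1$ and $k=\lambda$ we have $\kappa=\lambda(1-\lambda)$ and $\lambda_0=\lambda$, and Proposition \ref{prop:upper} (\textit{i}) is the inequality in (\textit{iii}). The expansion follows because $\bM(\lambda)=\lambda-\lambda^2+O(\lambda^4)$.

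For (\textit{ii}) take $a=1/(1+k)$. Then
$$
\kappa=\frac k{1+k},\qquad\lambda_0=\frac k{(1-k^2)^2}=\frac{\kappa(1-\kappa)^3}{(1-2\kappa)^2}.
$$
The risk increases with the level. So Proposition \ref{prop:upper} shows that $M(\lambda)\ge\kappa$ if $\lambda\ge\lambda_0$, and that
\begin{equation}\label{eq:Mlow}
M(\lambda)\ge\kappa+(1-k)(\lambda-1)\quad\mbox{if }\lambda_0\le1<\lambda .
\end{equation}
If $\lambda\ge2$, take $k=0$. If $13/9\le\lambda\le2$, take $1+k=(\lambda-1)^{-1/2}$; then $k\le1/2$ and $\lambda_0\le8/9$. In both cases the right side of \eqref{eq:Mlow} equals $\bM(\lambda)$.

Let $\lambda\le1$ and $y=\bM(\lambda)\le\tau<0.382$, so that $\lambda=y(1-y)/(1-2y)$. Take $\kappa=0.9y$. The condition $\lambda_0\le\lambda$ is then equivalent to
$$
0.1-0.37y-0.207y^2+1.7901y^3-1.3122y^4\ge0 .
$$
This polynomial decreases on $[0,0.382]$ and is positive at $0.382$, so the condition holds. Finally let $1<\lambda<13/9$ and take $\kappa=0.9\tau$. We have just seen that $\lambda_0\le1$, and $k<0.53$. So \eqref{eq:Mlow} gives $M(\lambda)\ge0.9\tau+0.47(\lambda-1)$. The slope of $\bM$ is at most $1/2$ on this interval, whence $M\ge0.9\,\bM$. \hfill$\square$

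\begin{rem}
The exact value of $M(\lambda)$ for $\lambda<13/9$ is not determined here. Nor do we know whether Theorem \ref{thm:equiv} remains true when optimality is assumed for a single horizon.
\end{rem}

\section{The RS filter against the risk-neutral filter: an example}\label{sec:ex}

Theorem \ref{thm:price} leaves open whether the RS filter does as well as the best recursive rules. It does not. It gives weight to any hypothesis under which its past errors would have been large, and so it can be misled repeatedly by hypotheses which are false.

\begin{thm}\label{thm:ex}
Let $A=1$, $\ell_t(x,g)=(x-g)^2$ and $0<\mu<1$. There are $t_0>0$ and a signal with values in $\{-1,0,1\}$ such that every solution $h$ of the RS problem satisfies
$$
J_{\mu,nt_0}(h)\ge e^n\quad(n\ge1),
$$
whereas $\sup_TR^*_{\lambda,T}<\infty$ for every $\lambda\in(0,1)$. If $\mu\le1/4$, then also $\sup_TJ_{\mu,T}(\pi(X))<\infty$.
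\end{thm}

\paragraph{Proof}
Divide time into cycles of length $t_0=t_1+t_2$, each with a first part of length $t_1$ and a second part of length $t_2=32/\mu$. Let $\Pg(K=j)=2^{-j}$ for $j\ge1$. Before cycle $K$ the signal is zero. In the first part of cycle $K$ it is one of $N$ pulses $x^i$, chosen uniformly. After that it equals $1$ in the second parts and $0$ in the first parts. Choose $t_1$ so large that
\begin{equation}\label{eq:t1}
\Pg\Big(\inf_{s\le t_2}(W_s-s)\ge2-\mu t_1/2\Big)\ge3/4 .
\end{equation}

Any solution of \eqref{eq:RS} satisfies $|h|\le1$. Condition on $K>n$, so that $Y=W$ during the first $n$ cycles, and fix $j\le n$. By \eqref{eq:rho}, at the end of the first part of cycle $j$ the odds of $\{K\le j\}$ against $\{K>j\}$ under $\rho_t$ are at least
$$
\frac1N\sum_{i=1}^N\exp\Big\{\int x^i\,dW-\mu\int x^ih\,dt-\frac{1-\mu}2t_1\Big\},
$$
the integrals being taken over that part. By Bessel's inequality, $|\int x^ih\,dt|>1$ for at most $t_1^2$ indices. The variables $\exp\int x^i\,dW$ are independent and identically distributed, with mean $e^{t_1/2}$. Their average still converges to this mean when the $\lceil t_1^2\rceil$ largest terms are removed. So, for $N$ large and independent of $j$ and $h$, the odds exceed $\exp(\mu t_1/2-2)$ with probability at least $3/4$.

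In the second part of cycle $j$ we have $X_t=\mathbf 1_{\{K\le j\}}$. The logarithm of the odds has increments $dW-(\mu h+\frac{1-\mu}2)\,dt\ge dW-dt$. By \eqref{eq:t1}, with probability at least $1/2$ the odds stay above one throughout this part. In that case $h_t\ge1/2$, since $h_t$ minimizes $pe^{\mu(1-g)^2/2}+(1-p)e^{\mu g^2/2}$ with $p\ge1/2$. As the signal is zero, cycle $j$ contributes at least $t_2/16$ to the conditional mean of $L$. Jensen's inequality gives
$$
J_{\mu,nt_0}(h)\ge2^{-n}e^{\mu nt_2/16}=2^{-n}e^{2n}\ge e^n .
$$

Now let $0<\lambda<1$, and put $g=0$ in the first parts. On the concatenated second parts the signal is a function of $K$. There let $g$ be the filter \eqref{eq:damped} with $a=1-\lambda$, built from the law which gives mass $1/(j(j+1))$ to $\{K=j\}$. By Lemma \ref{lem:atom}, for all $T$,
$$
J_{\lambda,T}(g)\le e^{\lambda t_1/2}\sum_{j\ge1}2^{-j}\big(j(j+1)\big)^{\lambda/(1-\lambda)}<\infty .
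$$
If $\mu\le1/4$, write $\mu=\lambda(1-\lambda)$ and apply Theorem \ref{thm:price} (\textit{iii}). \hfill$\square$

\begin{rem}
\begin{enumerate}
\item The signal is a function of a finite Markov chain with periodic transition probabilities. The RS filter exists and is unique for it. Indeed, for a bounded signal the minimizer in \eqref{eq:RS} is a Lipschitz function of $\rho_t$, and one argues as for \eqref{eq:damped}.
\item The proof is unchanged if the term $\ell_t(X_t,g)$ in \eqref{eq:RS} is given any other positive weight, or if $h_t$ is taken to be the mean of $X_t$ under $\rho_t$.
\end{enumerate}
\end{rem}

\end{document}
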